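# Site-Dependent Flips and Markovian Couplings of the Diaconis-Holmes-Neal Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Diaconis-Holmes-Neal sampler on $n$ sites reverses its direction at random with a probability $\theta$. We ask whether its speed can be matched by a Markovian coupling, in which two copies are steered together one step at a time. For the uniform distribution and constant $\theta\le1/2$, the best such coupling takes order $n/\theta+\theta n^2$ steps. This is at least order $n^{3/2}$, although the sampler can mix in order $n$ steps. Letting $\theta$ depend on the site nearly closes the gap. For every positive distribution on the $n$ sites, we construct flip probabilities whose Markovian coupling time is at most a constant times $(\log n)^3$ times the least mixing time over all flip probabilities. For the uniform distribution the construction takes $O(n\log n)$ steps, and every choice of flip probabilities needs at least order $n\log n/\log\log n$.

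## 1 Introduction

Diaconis, Holmes, and Neal [4] gave the nearest neighbor Metropolis algorithm a direction of travel. For the uniform distribution on $n$ sites, this reduces the mixing time from order $n^2$ to order $n$. Hildebrand [9] found how the mixing time depends on the flip probability and treated V-shaped and W-shaped distributions. Hildebrand and Lange [10] study unimodal ones.

The upper bounds in [9] and [10] come from minorizing a high power of the transition matrix. They therefore couple two copies of the sampler only by planning many steps at once. The usual implementations of coupling from the past [15] and of unbiased estimation [11] work one step at a time. In this paper, we shall ask how fast the sampler can be coupled in that way, and which flip probabilities are best for the purpose.

Let $n\ge2$. Let $\pi=(\pi_1,\dots,\pi_n)$ be a positive probability, and put $\pi_0=\pi_{n+1}=0$. A *state* $(\epsilon,j)$ consists of a direction $\epsilon=\pm1$ and a *site* $j\in\{1,\dots,n\}$. A *profile* is a vector $\theta\in[0,1)^n$. A step from $(\epsilon,j)$ has two substeps.

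1. (Move.) Go to $(\epsilon,j+\epsilon)$ with probability $\min(1,\pi_{j+\epsilon}/\pi_j)$. Otherwise go to $(-\epsilon,j)$.
2. (Flip.) If the site is now $j'$, reverse the direction with probability $\theta_{j'}$.

For constant $\theta$, this is the chain of [4] and [9]. A multiparameter version was considered by Gade and Overton [7] in connection with the spectral gap. For every profile, the chain is irreducible with stationary distribution $\tilde\pi(\epsilon,j)=\pi_j/2$. Let $t_{\rm mix}(\pi,\theta)$ be the least number of steps after which the variation distance to $\tilde\pi$ is at most $1/4$ from every state.

A coupling $(X_m,Y_m)$ is *Markovian* if each copy's next step has the correct law given the past of both copies and of any auxiliary variables. Let $\tau$ be the first $m$ with $X_m=Y_m$, and define
$$T(\pi,\theta)=\max_{x,y}\ \inf E(\tau\mid X_0=x,\,Y_0=y),$$
where the infimum is over Markovian couplings. The coupling inequality gives $t_{\rm mix}\le4T+1$. Throughout, $c$ and $C$ denote positive absolute constants.

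**Theorem 1** *Suppose $\pi$ is uniform and $\theta_j=\theta\in(0,1/2]$ for all $j$. Then*
$$c\,(n/\theta+\theta n^2)\le T(\pi,\theta)\le C\,(n/\theta+\theta n^2).$$

Thus at the usual value $\theta=1/n$, coupling takes order $n^2$ steps, as many as the Metropolis algorithm needs to mix. The best constant $\theta\le 1/2$ gives order $n^{3/2}$. Our main result is that a site-dependent profile removes this polynomial loss for every $\pi$.

**Theorem 2** *For every positive probability $\pi$ on $\{1,\dots,n\}$, the profile $\theta^*$ defined in Section 4.1 satisfies*
$$T(\pi,\theta^*)\le C(\log n)^3\,\inf_\theta t_{\rm mix}(\pi,\theta).$$

The profile $\theta^*$ is computed from the ratios $\pi_{j+1}/\pi_j$. It is close to $1$ at certain sites. Between these sites, it is essentially proportional to the largest power of $3$ dividing the distance from the previous one. This lets a coupling correct the difference between the copies one ternary digit at a time.

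The next two theorems determine the optimum for uniform $\pi$ up to a factor of order $\log\log n$. They also show that the power of $\log n$ in Theorem 2 cannot be replaced by a constant.

**Theorem 3** *If $\pi$ is uniform, then $T(\pi,\theta^*)\le Cn\log n$.*

**Theorem 4** *If $\pi$ is uniform and $n\ge3$, then every profile $\theta$ satisfies*
$$T(\pi,\theta)\ge c\,\frac{n\log n}{\log\log n}.$$

Couplings which look ahead can attain the variation distance (Griffeath [8]). That Markovian ones may fail to do so is known from Burdzy and Kendall [3], Kumar and Ramesh [12], and Nestoridi and Nguyen [14]. The closest results concern processes with a velocity. Banerjee and Kendall [1] and Bou-Rabee, Cox, and Schieven [2] show that Markovian couplings miss the optimal long-time decay for the Kolmogorov diffusion and for quadratic kinetic Langevin dynamics. Fontbona, Guérin, and Malrieu [6] construct explicit couplings of a telegraph process. We know of no earlier determination of $T$ for this sampler, and of no earlier optimization of it over the flip probabilities.

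## 2 Lemmas Used in Several of the Proofs

### 2.1 Conventions

We write $a\lesssim b$ for $a\le Cb$. The transition matrix is $P$, and $\tau_y$ is the hitting time of $y$. States are ordered by
$$(-1,1)<(+1,1)<(-1,2)<\dots<(+1,n).$$
Put
$$\pi[i,j]=\pi_i+\dots+\pi_j,\qquad \rho_j=\frac{\theta_j}{1-\theta_j},\qquad e_j=\left|\frac1{\pi_j}-\frac1{\pi_{j+1}}\right|\quad(1\le j<n).$$
For a site $k$, define
$$H_k=n+\sum_{j<k}\pi[1,j]\,e_j+\sum_{k\le j<n}\pi[j+1,n]\,e_j .$$
The minimum $H$ of the $H_k$ is attained at the least site $k_0$ with $\pi[1,k_0]\ge1/2$.

Given $k$, let $w_j=\pi[1,j]$ for $j<k$, let $w_k=1$, and let $w_j=\pi[j,n]$ for $j>k$. Observe that
$$\frac{\pi[1,j+1]}{\pi_{j+1}}-\frac{\pi[1,j]}{\pi_j}\le1+\pi[1,j]\,e_j .$$
Summing this inequality and its mirror image gives
$$w_j/\pi_j\le2H_k\quad\text{for all }j. \tag{1}$$

For any finite irreducible chain with stationary distribution $p$, Kac's formula shows that $h_y(x)=E_x\tau_y$ satisfies
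$$Ph_y-h_y=1_y/p(y)-1. \tag{2}$$

Two copies with the same flip probability, at most $1/2$, flip *exclusively* if they are coupled so as never to flip together.

When $\pi$ is uniform, we shall label $(\epsilon,j)$ by the half-integer $\epsilon(j-1/2)$ modulo $2n$. A move then adds $1$ and a flip negates; compare Section 3.1 of [9]. We call $(-1,1)$ and $(+1,n)$ the *wall states*.

In the lower bounds for uniform $\pi$, we assume $T<\infty$ and use the following *stationary start*. Take $X_0$ and $Y_0$ independent and uniform, follow a Markovian coupling with $E\tau\le2T$, and put $t=\lceil8T\rceil$. Each copy is then stationary, $P(\tau\le t)\ge3/4$, and $P(\tau=0)=1/(2n)$.

### 2.2 Hitting Times

The first lemma is a routine first passage computation. Related formulas appear in Robichon, Monthus, and Krauth [16].

**Lemma 1** *Suppose $f$ has mean $0$ under $\tilde\pi$. Let $A_j$ and $J_j$ be the sums of $2\tilde\pi(x)f(x)$ over $x\le(-1,j)$ and over $x\le(+1,j)$, respectively. Let $h(\epsilon,j)=s_j+\epsilon b_j$, where $b_j=(1+\rho_j)A_j/(2\pi_j)$ and*
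$$2(s_{j+1}-s_j)=e_jJ_j+\frac{\rho_jA_j}{\pi_j}+\frac{\rho_{j+1}A_{j+1}}{\pi_{j+1}}+f(+1,j)-f(-1,j+1).$$
*Then $Ph-h=f$.*

**Proof:** Put $J_0=0$, and note that $J_n=0$. We have
$$f(+1,j)=\frac{J_j-A_j}{\pi_j},\qquad f(-1,j)=\frac{A_j-J_{j-1}}{\pi_j}.$$
The mean of $h$ after a flip substep from $(\epsilon,j)$ is $\bar h(\epsilon,j)=s_j+\epsilon(1-\rho_j)A_j/(2\pi_j)$. Substitution gives
$$\bar h(-\epsilon,j)-h(\epsilon,j)=-\frac{\epsilon A_j}{\pi_j},\qquad \bar h(+1,j+1)-\bar h(-1,j)=\frac{J_j}{\min(\pi_j,\pi_{j+1})}.$$
The move from $(\epsilon,j)$ is accepted with probability $\min(\pi_j,\pi_{j+\epsilon})/\pi_j$. Hence $Ph-h$ equals $(J_j-A_j)/\pi_j$ at $(+1,j)$ and $(A_j-J_{j-1})/\pi_j$ at $(-1,j)$. ♢

**Lemma 2** *For every $\pi$ and $\theta$,*
$$H+\sum_j\frac{\rho_j}{\pi_j}\min(\pi[1,j],\pi[j,n])\lesssim\min(T,t_{\rm mix}).$$

**Proof:** Copies started at sites $1$ and $n$ are apart before time $(n-1)/2$. So $n\lesssim\min(T,t_{\rm mix})$.

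Choose $f$ so that the sum of $\tilde\pi f$ over the states $\le x$ is $\min(\tilde\pi(\le x),\tilde\pi(>x))$. Then $f$ is nonincreasing and $|f|\le1$. Also $J_j=2\min(\pi[1,j],\pi[j+1,n])$ and $A_j\ge\min(\pi[1,j],\pi[j,n])$. By Lemma 1, $h(+1,n)-h(-1,1)$ is at least the left side of the lemma minus $n$.

Optional stopping at $\tau$ gives $|h(x)-h(y)|\le2T$. The largest variation distance between two rows of $P^m$ is submultiplicative in $m$ and is at most $1/2$ at $m=t_{\rm mix}$ (see [13], Chapter 4). So also
$$|h(x)-h(y)|\le\sum_{m\ge0}|P^mf(x)-P^mf(y)|\le4t_{\rm mix}.\qquad ♢$$

**Lemma 3** *If $y$ is a state at site $k$, then $E_x\tau_y\lesssim H_k+\sum_jw_j\rho_j/\pi_j$ for all $x$.*

**Proof:** Use Lemma 1 with $f=1_y/\tilde\pi(y)-1$, so that $E_x\tau_y=h(x)-h(y)$. Here $|A_j|\le2w_j$, and $|J_j|$ is at most twice the coefficient of $e_j$ in $H_k$. Also $\sum_x|f(x)|\le2n+2/\pi_k$. Sum the increments of $h$ and use (1). ♢

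### 2.3 Walks on a Cycle

Let $M\ge2$, and let $\eta:\mathbf Z/M\mathbf Z\to[0,1/2]$ satisfy $\eta(-z)=\eta(z)$. The *$\eta$-walk* adds $1$ to its position and then negates the result $z$ with probability $\eta(z)$. Put $\|\eta\|=\sum_{z\ne0}\eta(z)$.

**Lemma 4** *The $\eta$-walk has mean return time $M$ to each point. Its expected hitting times are at most $CM(1+\|\eta\|)$. Its expected number of visits to a point before time $t$ is at most $t/M+C(1+\|\eta\|)$.*

**Proof:** The walk is irreducible and doubly stochastic, which gives the first claim.

Consider the sampler for the uniform distribution on sites $0,\dots,\lfloor M/2\rfloor$. Take $\theta_j=\eta(j)$, except that $\theta_j=0$ if $j=0$ or $j=M/2$. Delete from its path the visits to $(-1,0)$ and, for even $M$, to $(+1,M/2)$. Under $(\epsilon,j)\mapsto\epsilon j$, what remains is the $\eta$-walk. So the second claim follows from Lemma 3. The third follows by summing (2) along the path. ♢

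## 3 Proof of Theorem 1

### 3.1 Upper Bound

Let $u$ and $w$ be the half-integer labels of the copies. Since $2w$ is odd, $u-w$ and $u+w$ have opposite parities. If $u+w$ is odd, use exclusive flips until one occurs. This takes $1/(2\theta)$ steps on average and makes $u+w$ even.

Now $z=(u+w)/2$ is defined modulo $n$. Whenever $z\ne0$ after the move, let the copies flip together. Whenever $z=0$ after the move, we have $u=-w$, and we use exclusive flips. The copies then coalesce with probability $2\theta$, and otherwise neither flips.

Until coalescence, $z$ is the $\eta$-walk with $\eta\equiv\theta$. By Lemma 4, the expected total time is at most $1/(2\theta)+Cn(1+\theta n)+n/(2\theta)$.

### 3.2 Lower Bound

Lemma 2 gives $T\ge c(n+\theta n^2)$. So we may assume $\theta\le1/4$. Use the stationary start.

Let $D$ be the difference of the two sites and $G$ the difference of the two directions. Put $\Psi=2\theta|D|+G\,{\rm sgn}\,D$. If neither copy is in a wall state, the next value of $D$ is $D+G$, and the next value of $G$ has mean $(1-2\theta)G$. So under any Markovian coupling, the expected increment of $\Psi$ is
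$$2\theta\big(|D+G|-|D|-G\,{\rm sgn}\,D\big)+(1-2\theta)\,G\,\big({\rm sgn}(D+G)-{\rm sgn}\,D\big).$$
Both terms are nonnegative. The second is at least $1$ if the moves bring the copies to the same site with opposite directions. Call such a step a *collision*.

At each time, some copy is in a wall state with probability at most $2/n$. The increment of $\Psi$ is always at least $-5$, and $-2\le\Psi\le2\theta n+2$. Hence the expected number of collisions in $t$ steps is at most $2\theta n+4+12t/n$, which is $\lesssim T/n$.

The move substep is a bijection. So distinct copies can coalesce only at a collision, and then with probability at most $2\theta$. Thus $3/4\le1/(2n)+C\theta T/n$, and $T\ge cn/\theta$. ♢

## 4 Proof of Theorems 2 and 3

### 4.1 Overview and the Profile

We shall cut the sites into cells on which $\pi$ is almost constant. Two copies at the same site inside a cell can be coupled before they leave it. To bring them to the same site, we shall make their paths cross. Paths can also cross by exchanging neighboring sites, and we shall deal with this parity problem by delaying one path at random.

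Let $L=1+\lfloor\log_3n\rfloor$ and $\delta=\delta_0/L$. The absolute constant $\delta_0\le1/200$ will be fixed in Section 4.4. Put $v_j=|\log(\pi_{j+1}/\pi_j)|$.

Divide $[1,n]$ into *blocks*, starting at site $1$. A block starting at $x<n$ ends at $x+1$ if $v_x>\delta$. Otherwise it ends at the largest site $y$ with $v_x+\dots+v_{y-1}\le\delta$. The next block starts where this one ends.

Using the ternary expansion of its length, cut each block into at most $2L$ *cells* whose lengths are powers of $3$. Put the shorter cells on the left. Call the endpoints of cells *barriers*.

Let $\nu(i)$ be the exponent of $3$ in $i$. Define $\theta^*_j=1-\delta$ at barriers. For $j$ in the interior of a cell $[x,x+N]$, define
$$\theta^*_j=\frac{3^{\nu(j-x)}}N+v_{j-1}+v_j .$$
This is at most $1/3+\delta$. If $N=3^m$, then $\sum_{0<i<N}3^{\nu(i)}/N=2m/3$. So the sum of $\rho_j$ is $\lesssim L$ over a cell and $\lesssim L^2$ over a block. For the rest of Section 4, $\theta=\theta^*$.

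### 4.2 Lemmas Used to Prove These Theorems

Let $q$ be the least site with $\pi[1,q]\ge10^{-3}$, and let $q'$ be the greatest site with $\pi[q',n]\ge10^{-3}$. Let $b\ge k_0$ be the least site with
$$\sum_{j=k_0}^b(\pi_j-\pi_{j+1})_+\ge\pi_{k_0}/2 .$$
It exists because $\pi_{n+1}=0$. Let $t_*$ be the maximum of $E_x\tau_y$ over all states $x$ and all states $y$ whose site is $q$, is $q'$, or lies in $[k_0,b]$.

**Lemma 5** *We have $t_*\lesssim L^3H$. If $\pi$ is uniform, then $t_*\lesssim nL$.*

**Lemma 6** *Two copies started at the same site, not a barrier, have a Markovian coupling with $P(\tau\le CnL)\ge0.95$.*

**Lemma 7** *From any state, there is a randomized stopping time $\zeta=\zeta^\circ+\xi$ with $E\zeta\lesssim t_*+LH$, where $\xi$ is uniform on $\{0,1\}$ and independent of $(\zeta^\circ,X_\zeta)$.*

**Lemma 8** *Let $X$ start anywhere, and let $Z$ be an independent stationary copy. With probability at least $0.89$, there is a time $m\le C(t_*+LH)$ at which $X_m$ and $Z_m$ are either equal or at the same site, not a barrier.*

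These lemmas imply the theorems as follows. Run $X$ and $Z$ independently until the first such time. Then use Lemma 6 if they are unequal, and keep them together once they agree. This Markovian coupling succeeds within $t=C(t_*+LH)$ steps with probability at least $0.84$.

Given two starting states, couple both $X$ and $Y$ to the same $Z$ in this way. At each step, draw the step of $Z$ first, and then draw the remaining variables of the two couplings conditionally independently. The pair $(X,Y)$ is a Markovian coupling, and $P(X_t=Y_t)\ge0.68$. Restarting after each failure gives
$$T(\pi,\theta^*)\lesssim t_*+LH .$$
By Lemma 2, $H\lesssim t_{\rm mix}(\pi,\theta)$ for every profile $\theta$. Also $H=n$ for uniform $\pi$. So Lemma 5 gives Theorems 2 and 3.

### 4.3 Proof of Lemma 5

We first show that for every site $k$,
$$\sum_jw_j\rho_j/\pi_j\lesssim L^3H_k. \tag{3}$$

Consider a block other than the last, starting at $x$. Let $x'$ be the least site with $v_x+\dots+v_{x'}>\delta$. The interval $[x,x']$ contains the block except possibly for its right endpoint. On this interval, $\pi$ is within a factor $e^\delta$ of $\pi_x$. Since $e_j\ge\min(v_j,1)/(2\pi_j)$, we get
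$$\sum_{j=x}^{x'}e_j\ge c\delta/\pi_x .$$

Let $\bar w_j$ be the coefficient of $e_j$ in $H_k$. If $k\notin[x,x']$, then $w_i\le\bar w_j+\pi[x,x']$ for all $i,j\in[x,x']$. Therefore
$$\max_{x\le i\le x'}\frac{w_i}{\pi_i}\lesssim(x'-x+1)+\frac1\delta\sum_{j=x}^{x'}\bar w_je_j .$$
Each site lies in at most two of the intervals $[x,x']$. So these maxima have sum $\lesssim LH_k$. For the last block and the at most two blocks with $k\in[x,x']$, use (1) instead. Multiplying by the bound $CL^2$ for the sum of $\rho_j$ over a block gives (3).

By Lemma 3, it remains to show $H_k\lesssim H$ for the relevant sites $k$. Comparing coefficients gives $H_q,H_{q'}\le10^3H$.

On $[k_0,b]$, we have $\pi_j>\pi_{k_0}/2$, and the decreases of $\pi$ total less than $\pi_{k_0}/2$. So the increases of $1/\pi$ total at most $2/\pi_{k_0}$, and its decreases total at most $3/\pi_{k_0}$. By (1), $H_k\le H+5/\pi_{k_0}\le11H$ for $k\in[k_0,b]$.

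Now suppose $\pi$ is uniform. The relevant sites $k$ are at least $10^{-3}n$, so $w_j/\pi_j\le10^3j$. There is one block, and a cell of length $N$ lies within $[1,3N]$. Summing over cells gives $\sum_jj\rho_j\lesssim nL$, and Lemma 3 applies. ♢

### 4.4 Proof of Lemma 6

Let the cell be $[x,x+N]$ with $N=3^m$ and $m\ge1$. On $\mathbf Z/N\mathbf Z$, put $\eta(z)=3^{\nu(z)}/N$ for $z\ne0$, and $\eta(0)=0$. We first couple two $\eta$-walks $z$ and $w$ in expected time $\lesssim Nm$.

Say that the pair is in *stage $i$* if $\nu(z-w)=i$, where $0\le i<m$. During this stage, let $y=(z+w)/2$ modulo $3^{i+1}$. Then $z\equiv w\equiv y$ modulo $3^i$. After each move there are three cases.

*Case 1: $3^i$ does not divide $y$.* Here $\nu(z)=\nu(w)=\nu(y)$. Let the walks flip together. The stage is unchanged, and $y$ is negated with probability $3^{\nu(y)}/N$.

*Case 2: $y=\pm3^i$.* Modulo $3^{i+1}$, one walk is at $0$ and the other is at $-y$. Let them flip independently. The stage is unchanged. The value $y$ is negated exactly when the second walk flips, which has probability $3^i/N$.

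*Case 3: $y=0$.* Modulo $3^{i+1}$, the walks are at $3^i$ and $-3^i$. Use exclusive flips. With probability $2\cdot3^i/N$ they become congruent modulo $3^{i+1}$, and the stage ends. Otherwise neither flips.

Thus during stage $i$, $y$ is a walk of the kind in Lemma 4 on $\mathbf Z/3^{i+1}\mathbf Z$. Its flip probabilities sum to $2(i+1)3^i/N$. The expected duration of the stage is at most
$$C3^{i+1}\Big(1+\frac{2(i+1)3^i}N\Big)+3^{i+1}\cdot\frac N{2\cdot3^i}.$$
The sum over $i<m$ is $\lesssim Nm$. So the walks coalesce within $t=CNm$ steps with probability at least $0.975$.

Now consider the $2N$ states $(+1,j)$ with $x\le j<x+N$ and $(-1,j)$ with $x<j\le x+N$. Label them by $\epsilon(j-x)$ modulo $2N$. Define an *ideal chain* on these states. It accepts every move, flips surely at the two barriers, and flips with probability $\eta(j-x)$ elsewhere.

Modulo $N$, the ideal chain is the $\eta$-walk, and the parity of its label changes at every step. Two copies started at the same site have labels of the same parity. Since $N$ is odd, they coalesce when they agree modulo $N$.

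Let $d(s)$ be the variation distance between a true step and an ideal step from the state $s$. Rejections, the terms $v_{j-1}+v_j$, and the barriers contribute at most $2\delta$, $4\delta$, and $2\delta$ to $\sum_sd(s)$. Couple each true copy maximally, step by step, to an ideal copy until they first differ. This gives a Markovian coupling of the true copies.

By Lemma 4, each ideal copy makes $\lesssim m\le L$ expected visits to each state in $t$ steps. So some true copy leaves its ideal copy with probability at most $CL\delta=C\delta_0$, where $C$ does not depend on $\delta_0$. Choose $\delta_0$ to make this at most $0.025$. ♢

### 4.5 Proof of Lemma 7

The idea is that of Mineka's coupling of random walks. Let $r_j=(1-\pi_{j+1}/\pi_j)_+$ be the rejection probability at $(+1,j)$. By construction, $\theta_j\ge r_j/2$, and $\theta_{j+1}\ge r_j/2$ if $j<n$. Define $\kappa(+1,j)=(1-\theta_j)r_j/2$ for $k_0\le j\le b$, and let $\kappa=0$ at all other states.

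Cut the path into consecutive segments. A segment which starts at a state $(+1,j)$ with $\kappa>0$ has two steps if its first step contains a flip. Every other segment has one step.

A segment from such a state $(+1,j)$ ends at $(-1,j)$ after one step with probability $(1-\theta_j)r_j$. It ends there after two steps, by way of $(-1,j+1)$ or $(+1,j)$, with probability
$$(1-\theta_j)\big((1-r_j)\theta_{j+1}+r_j^2\theta_j\big)\ge\tfrac38(1-\theta_j)r_j .$$
For $j=n$ we have $r_j=1$, and the term with $\theta_{j+1}$ is absent.

Both probabilities are at least $\kappa(+1,j)/2$. So, using extra coins, we can mark completed segments in such a way that the following holds. A segment from $(+1,j)$ is marked with probability $\kappa(+1,j)$. Given that it is marked, it ends at $(-1,j)$ and is equally likely to have length $1$ or $2$.

Let $\zeta$ be the time at which the first marked segment ends, and let $1+\xi$ be its length. These have the required independence.

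The expected sum of $\kappa$ over the starting states of segments up to $\zeta$ is at most $1$. At the middle state of a two-step segment, $\kappa$ is either $0$ or equal to its value at the start. Thus $E\sum_{m<\zeta}\kappa(X_m)\le2$.

Put $\bar\kappa=\sum_y\tilde\pi(y)\kappa(y)$ and $\phi=\sum_y\tilde\pi(y)\kappa(y)h_y$. Then $0\le\phi\le\bar\kappa t_*$, and $P\phi-\phi=\kappa-\bar\kappa$ by (2). Optional stopping at $\min(\zeta,t)$, with $t\to\infty$, gives $E\zeta\le2/\bar\kappa+t_*$. Finally, the choice of $b$ and (1) give $\bar\kappa\ge\delta\pi_{k_0}/8\ge\delta/(16H)$. ♢

### 4.6 Proof of Lemma 8

Comparing a stationary copy with a copy that travels between quantiles is a familiar device for birth and death chains; see Ding, Lubetzky, and Peres [5].

Say that $X$ and $Z$ *meet* at time $m$ in either of two cases. The first is that $X_m=Z_m$. The second is that they are at the same site and their order is the reverse of their order at time $m-1$.

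Divide the path of $X$ into five rounds. Round $i$ begins by running to the stopping time of Lemma 7, whose coin we call $\xi_i$. The chain then takes one step, runs until it is at $(-1,q)$, and runs until it is at $(+1,q')$. The five rounds have expected total length $\lesssim t_*+LH$.

Put $S_i=\xi_1+\dots+\xi_i$ and $S_0=0$. From the stopping time of round $i$ to the end of that round, write $X_{m+S_i}=X^\circ_m$. Let $a_i<a_i'$ be the values of $m$ at the visits to $(-1,q)$ and $(+1,q')$. By Lemma 7 and the strong Markov property, the five pieces of $X^\circ$, with their time indices, are independent of the coins. They are also independent of $Z$.

Since $Z$ is stationary, with probability at least $0.95$ we have
$$Z_{a_i+s}\ge(-1,q)\quad\text{and}\quad Z_{a_i'+s}\le(+1,q')\qquad(1\le i\le5,\ 0\le s\le4).$$
Condition on $Z$ and $X^\circ$, and suppose these inequalities hold. We claim that, given $s=S_{i-1}$, at least one value of $\xi_i$ produces a meeting.

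Let $m\ge a_i$ be the first time with $Z_{m+s}\le X^\circ_m$. Then $m\le a_i'$. If these two states are at the same site, then $\xi_i=0$ produces a meeting. Otherwise $m>a_i$, and the paths have just exchanged neighboring sites. That is, for some $j$,
$$X^\circ_{m-1}=(+1,j),\qquad Z_{m+s-1}=(-1,j+1),$$
and $Z_{m+s}$ is at site $j$.

Take $\xi_i=1$ in this case. Then $X_{m+s}=(+1,j)\ge Z_{m+s}$, and both are at site $j$. Every state leading to site $j$ in one step is at most $(-1,j+1)$. So $X_{m+s-1}\le Z_{m+s-1}$. Hence there is a meeting at time $m+s-1$ or $m+s$, which proves the claim.

The probability of no meeting in five rounds is therefore at most $0.05+2^{-5}$. By Markov's inequality, there is a meeting by time $C(t_*+LH)$ with probability at least $0.9$.

It remains to exclude a first meeting of unequal states at a barrier. Suppose $X<Z$ before a step, and the moves bring both to the same barrier. Their directions before the flips are then either equal, or $+1$ for $X$ and $-1$ for $Z$.

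With equal directions, the order is reversed with probability $\delta(1-\delta)$, and they coalesce with probability $\delta^2+(1-\delta)^2$. With opposite directions, these probabilities are $\delta^2$ and $2\delta(1-\delta)$. In both cases the ratio is at most $2\delta$. The case $X>Z$ is symmetric. Summing over the steps up to the first meeting bounds the excluded probability by $2\delta\le0.01$. ♢

## 5 Proof of Theorem 4

### 5.1 Overview

We shall compare an arbitrary coupling with the one in which the copies flip together as often as possible. To coalesce, a coupling must depart from that rule at sites with flip probabilities of many different magnitudes, in increasing order. We shall then show that a single copy needs a long time to pass through such a sequence.

We may assume that $n$ is large and $T\le n\log n$. Use the stationary start, and put $\lambda=t/n$. Then $2\le\lambda\lesssim\log n$.

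Say that $(+1,j)$ lies on *edge* $j$ and that $(-1,j)$ lies on edge $j-1$. For an edge $i$, let
$$R(i)=\sum_{j\le i}\rho_j-\sum_{j\le n/2}\rho_j .$$
For a state on edge $i$ with direction $\epsilon$, put $h=R(i)+\epsilon/2$.

A copy heading right on edge $j-1$ passes to edge $j$ with probability $1-\theta_j$, and $h$ increases by $\rho_j$. Otherwise it turns around, and $h$ decreases by $1$. The mean change is $0$, and the same holds for a copy heading left. A wall state steps as if it had the opposite direction on the same edge.

Let $W_m$ be the number of times before $m$ at which $X$ is in a wall state. It follows that for every real $r$,
$$|h(X_m)-r|+W_m\quad\text{is a submartingale.} \tag{4}$$
We have $EW_t=\lambda$. By Lemma 2,
$$E|h(X_t)|\le\frac12+\frac1n\sum_j\rho_j\min(j,n+1-j)\lesssim\lambda. \tag{5}$$

Let $I$ be the interval of sites adjacent to edges with $|R|\le C\lambda$. Then $\Theta=\sum_{j\in I}\theta_j\lesssim\lambda$. By Doob's inequality, for large enough $C$ both copies stay at sites of $I$ up to time $t$ with probability at least $0.98$.

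The two copies make $2\lambda\Theta$ expected flips in $I$ by time $t$. So with probability at least $0.97$, they stay in $I$ and make at most $F=200\lambda\Theta$ flips by time $t$. Call this event $\mathcal G$.

### 5.2 Lemmas Used to Prove This Theorem

Suppose the moves take $X$ to site $i$ and $Y$ to site $j$. Put $\mu=\min(\theta_i,\theta_j)$. Let $K$ be the transition matrix on pairs under which both copies flip with probability $\mu$. The moves are a bijection and the flip part of $K$ is symmetric, so $K$ is doubly stochastic. It never merges distinct copies.

Under our coupling, both copies flip with some conditional probability $p\le\mu$. Compared with $K$, each of the two outcomes in which exactly one copy flips has excess probability $\mu-p$. The other two outcomes are no more likely than under $K$.

Using extra coins, label the excess outcomes as *splits*. Each of the two kinds of split has conditional probability at most $\mu$. The conditional probability of any transition without a split is at most its entry in $K$.

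Let $Q=(\log n)^8$ and $\ell=\lfloor\log n/(2\log Q)\rfloor$. A site $i$ has *class* $k\ge1$ if $Q^{-k}\le\theta_i<Q^{1-k}$. The site and class of a split are those of $X$.

**Lemma 9** *With probability at least $1/2$, splits of classes $\ell,\ell-1,\dots,2$ occur in this order at sites of $I$ by time $t$. Other splits may occur between them.*

**Lemma 10** *The conclusion of Lemma 9 implies $(\ell-1)^2\lesssim\Theta(\lambda+\ell)$.*

Since $\Theta\lesssim\lambda$, these lemmas give $\lambda\ge c\ell$, which is Theorem 4.

### 5.3 Proof of Lemma 9

Use the half-integer labels $(u,w)$. Call a run of at most $n$ consecutive states of the pair, with no flips between them, a *flight*. Along a flight, $u-w$ is constant and $u+w$ takes distinct values modulo $2n$.

A path with at most $t$ steps and at most $F$ flips can be divided into at most
$$B=F+1+\lambda\lesssim(\log n)^2$$
flights. In particular, it visits each *line* $\{u+w=\text{constant}\}$ at most $B$ times.

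Let $f_k(u,w)=2\mu$ if the next sites $i$ and $j$ are both in $I$ and $\theta_i\ge Q^{-k}$. Otherwise let $f_k=0$. At most $\Theta Q^k$ sites $i$ qualify, and $\mu\le\theta_j$. Hence
$$\sum_{u,w}f_k(u,w)\le8\Theta^2Q^k .$$

For a pair $z$, define $V_k(z)$ as the sum of
$$K(z_0,z_1)\cdots K(z_{s-1},z_s)f_k(z_s)$$
over all paths from $z_0=z$ with $0\le s<t$ steps and at most $F$ flips. Whatever the past, $V_k(z)$ bounds the following conditional probability from $z$: the next split comes within $t$ steps and after at most $F$ flips, has class at most $k$, and finds both copies in $I$.

Read the paths backward, using the stochastic matrix transposed to $K$. The bound on visits to a line then gives, for every line $\Gamma$,
$$\sum_{z\in\Gamma}V_k(z)\le8B\Theta^2Q^k,\qquad \sum_zV_k(z)\le8t\Theta^2Q^k. \tag{6}$$

We now bound three events. Each is understood to occur by time $t$ and within $\mathcal G$.

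*Event 1: The first split has class at most $\ell$.* The initial pair is uniform, and $Q^\ell\le\sqrt n$. By (6), the probability is at most $2\lambda\Theta^2/\sqrt n=o(1)$.

*Event 2: For some $k\le\ell$, a split of class at least $k+2$ is followed next by one of class at most $k$.* Fix $k$. From $(u,w)$, a split leads to $(-u-1,w+1)$ or to $(u+1,-w-1)$. If its class is at least $k+2$, each outcome has probability at most $Q^{-k-1}$.

As $(u,w)$ runs along a flight, each outcome runs through distinct points of a single line. Sum $V_k$ over these outcomes, and over the at most $B$ flights made while the number of flips is at most $F$. By (6), the probability for this $k$ is at most
$$Q^{-k-1}\cdot2B\cdot8B\Theta^2Q^k=16B^2\Theta^2/Q .$$
The sum over $k\le\ell$ is $\lesssim(\log n)^7/Q=o(1)$.

*Event 3: The copies coalesce by a split of class at least $2$.* This can happen only from the line $u+w=-2$. So the probability is at most $2B/Q=o(1)$.

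With probability at least $3/4-0.03-o(1)$, we have $0<\tau\le t$, the event $\mathcal G$ holds, and none of these three events occurs. Since $K$ never merges copies, step $\tau$ is then a split, and its class is $1$. The classes of successive splits start above $\ell$ and cannot skip any of $\ell,\dots,2$ on the way down. ♢

### 5.4 Proof of Lemma 10

For $1\le a<\ell$, let $I_a$ be the set of sites in $I$ of class $\ell+1-a$, and let $\Theta_a=\sum_{j\in I_a}\theta_j$. These sets are disjoint, and $\rho_j\le1$ on them.

Let $\sigma_0=0$, and let $\sigma_a$ be the first time after $\sigma_{a-1}$ of a split in $I_a$. Put $s_a=\min(\sigma_a,t)$. Let $g_a(j)$ be the expected number of $m\in(s_{a-1},s_a]$ with $X_m$ at site $j$. Let $p_a(j)$ be the probability that $\sigma_a\le t$ and $X_{\sigma_a}$ is at site $j$.

The site of $X_m$ is determined by $X_{m-1}$, so $p_a(j)\le2\theta_jg_a(j)$. Lemma 9 and the Cauchy-Schwarz inequality give
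$$\frac14\le\Big(\sum_{j\in I_a}p_a(j)\Big)^2\le2\Theta_a\sum_{j\in I_a}p_a(j)g_a(j). \tag{7}$$
We shall bound the last sum by a telescoping expression.

Let $y_j=(R(j-1)+R(j))/2$. Define $\psi_j=h-y_j$ on edges $\ge j$, and $\psi_j=y_j-h$ on edges $<j$. On a state of edge $i$, $\psi_j$ is within $1/2$ of $|R(i)-y_j|$.

A copy heading toward the adjacent site $j$ has $\psi_j=(\rho_j-1)/2$. After the step it has $\psi_j=(\rho_j+1)/2$, whether or not it flips. Together with the computation in Section 5.1, this gives a discrete Tanaka formula:
$$P\psi_j-\psi_j=1\{\text{the next site is }j\}-1\{\text{wall state}\}. \tag{8}$$

Let $R_a$ be the value of $R$ on the edge of $X_{s_a}$. For real $r$, put
$$U_a(r)=E|R_a-r|,\qquad \omega_a=E(W_{s_a}-W_{s_{a-1}}),\qquad D_a(r)=U_a(r)-U_{a-1}(r)+\omega_a .$$
Optional stopping in (8) gives $g_a(j)\le D_a(y_j)+1$. Optional stopping in (4) gives $D_a\ge-1$ everywhere. The function $D_a$ has Lipschitz constant $2$.

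If $\sigma_a\le t$ and $X_{\sigma_a}$ is at site $j$, then $|R_a-y_j|=\rho_j/2\le1/2$. Hence $g_a(j)\le D_a(R_a)+2$ on this event. Since $D_a\ge-1$,
$$\sum_{j\in I_a}p_a(j)g_a(j)\le ED_a(R_a)+2\le ED_a(R_a)+ED_a(R_{a-1})+3 .$$

Put $\mathcal E_a=EU_a(R_a)$. By symmetry, $EU_a(R_{a-1})=EU_{a-1}(R_a)$. So the right side equals
$$\mathcal E_a-\mathcal E_{a-1}+2\omega_a+3 .$$
By (4) and (5), $\mathcal E_{\ell-1}\le2E|R_{\ell-1}|\lesssim\lambda$. Also $\sum_a\omega_a\le\lambda$. Summing (7) after division by $\Theta_a$ therefore gives
$$\sum_{a=1}^{\ell-1}\frac1{\Theta_a}\lesssim\lambda+\ell .$$
Since $\sum_a\Theta_a\le\Theta$, the left side is at least $(\ell-1)^2/\Theta$. ♢

## 6 Questions for Further Study

Theorems 3 and 4 leave a factor of $\log\log n$ undecided. We expect $n\log n$ to be the true order. The loss comes from grouping flip probabilities into classes whose ratio is a power of $\log n$.

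We do not know the best power of $\log n$ in Theorem 2. Theorem 4 shows that it is at least $1$. One may also ask whether, for general $\pi$, a comparable bound holds for the coalescence of all $2n$ trajectories under independent one-step random maps. This would give coupling from the past in a number of steps close to the mixing time.
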